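\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tO}{\widetilde O}
\newcommand{\ud}{\mathrm{d}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Nearly Query-Optimal Quantum Algorithm for Toeplitz Systems with a Nonnegative Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider preparing the state proportional to the solution of a Toeplitz system $T_n(f)x=b$, given oracles for a nonnegative Riemann integrable generating function $f$ and for the unit vector $b$. Scale the system so that $T_n(f)\geq I$ and $f\leq\kappa$. Let $R$ be a known upper bound on $1/\|x\|$, and let $\Lambda$ be a known upper bound on the relative height of the spikes of $f$ that are narrower than $2\pi/n$. Both can always be taken at most $\kappa$. For every $n$ and every error $\epsilon$, our algorithm uses $(R+\sqrt{\Lambda R})\polylog(n\kappa/\epsilon)$ queries. Its gate count is larger by a factor polylogarithmic in the size of a grid that resolves $f$. Solvers that see only a block-encoding of the matrix need $\Omega(\kappa)$ queries even when $R$ and $\Lambda$ are constant. We also prove that $\Omega(R+\sqrt{\Lambda R})$ queries to $f$ are necessary when $R\geq5$ and $n$ is at least a constant times $R^3$. As an application, the discretized one-dimensional fractional Poisson equation, with a fixed continuous and efficiently preparable right-hand side, is solved in time $\polylog(n/\epsilon)$, although its condition number is a power of $n$.
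\end{abstract}

\maketitle

\section{Introduction}

Since the work of Harrow, Hassidim and Lloyd \cite{HHL}, the condition number $\kappa$ has been the main obstacle to solving large linear systems on a quantum computer. For a general matrix given by a block-encoding, $\Theta(\kappa\log(1/\epsilon))$ matrix queries are necessary and sufficient \cite{Costa,Dalzell,GJL}. The right-hand side can be prepared less often \cite{LowSu}, and Gao, Ji and Liu recently attained both optimal counts in one algorithm \cite{GJL}. The solvers of Dalzell, Li and Su \cite{DLS} do better when the solution has little weight on the small singular values. When it has substantial weight there, one has to exploit the structure of the matrix.

Toeplitz matrices are a natural place to try. They describe stationary time series, convolution equations on an interval and fractional diffusion. In these problems the matrix $T_n(f)$ is specified by a generating function $f$. This function often has zeros, and then $\kappa$ grows at least like a power of $n$.

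Wan et al.\ \cite{Wan} introduced the model in which $f$ is given by an oracle. For continuous and strictly positive $f$ they replaced $T_n(f)$ by a circulant matrix and inverted the latter in time nearly $O(\kappa\log^2n)$. The error of this replacement cannot be reduced at fixed $n$, and for some $b$ it does not tend to zero with $n$ (Sec.~VI). Ill-conditioned systems were left for future work. Later papers block-encode the Toeplitz matrix itself \cite{Wan2,SCC,JK}. This removes the replacement error, but the inversion is left to a general solver, at a cost linear in $\kappa$.

Several ways around this cost are known for other matrices. Fast inversion \cite{Tong} encodes the inverse directly when an eigenbasis can be implemented, as for circulant matrices and the tridiagonal Laplacian \cite{Cao}. A general Toeplitz matrix has no known eigenbasis. Certain positive definite systems, among them systems with a suitable factorization, can be solved with about $\sqrt\kappa$ queries for favorable $b$ \cite{OD}. Circulant preconditioners have been proposed \cite{SX}, and so have multilevel and wavelet preconditioners for elliptic equations \cite{DP,Wavelet}.

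Here we determine the query complexity in the model of \cite{Wan} up to logarithmic factors, allowing $f\geq0$ to have zeros and jumps. Scale the system so that $T_n(f)\geq I$, $f\leq\kappa$ and $\|b\|=1$. Two numbers matter, and we assume that both are supplied. The first is a bound $R\geq1/\|T_n(f)^{-1}b\|$, which already counts the rounds of amplitude amplification in the circulant case. The second is the spike height $\Lambda$ defined in Sec.~II. It is constant for a fixed continuous positive $f$, for zeros of any fixed order, and for step functions with steps wider than $2\pi/n$ and jumps of any size. Theorem~\ref{main} solves the Toeplitz system itself with
\[
(R+\sqrt{\Lambda R})\,\polylog(n\kappa/\epsilon)
\]
queries, and block-encodes $T_n(f)^{-1}/2$ with $\sqrt\Lambda\polylog(n\kappa/\epsilon)$ queries. Since $R,\Lambda\leq\kappa$, this never exceeds the cost of a general solver by more than a polylogarithmic factor. For bounded $R$ and $\Lambda$ the dependence on $\kappa$ improves exponentially. Theorem~\ref{lower} gives the matching lower bound for $R\geq5$ and $n$ at least a constant times $R^3$.

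The proof builds on several known ideas. Describing $T_n(f)^{-1}$ through an outer factorization and alternating projections comes from prediction theory \cite{HS,Inoue}. The link between the argument of a symbol and kernels of Toeplitz operators is central in \cite{MP}. Replacing a weight by its equilibrium potential is the Mhaskar--Saff principle \cite{ST}. On the quantum side we use singular value transformation \cite{GSLW}, preconditioning of a factor instead of the matrix \cite{OD,DP}, and projection onto the kernel of an augmented matrix \cite{Dalzell,DLS}. The new step is to compute an approximate equilibrium weight at any point from polylogarithmically many values of $f$, and to prove that the alternating projections for this weight converge in polylogarithmically many steps.

Section~II fixes the model and recalls the tools. The algorithm is given in Sec.~III and analyzed in Sec.~IV. Section~V treats particular generating functions, Sec.~VI contains the lower bounds, and Sec.~VII concludes. The longer proofs are in the appendices.

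\section{A review of Toeplitz matrices and block-encodings}

Functions are $2\pi$-periodic, $L^2$ norms are taken with respect to $\ud\theta/2\pi$, and a function also denotes the operator of multiplication by it. The letter $C$ denotes absolute constants. For $n\geq2$, the matrix $T=T_n(f)$ has entries $t_{j-k}$, $0\leq j,k<n$, where $t_k=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-ik\theta}\ud\theta$. Writing $p_x(\theta)=\sum_{k=0}^{n-1}x_ke^{ik\theta}$, we have
\[
x^\dagger Tx=\|\sqrt f\,p_x\|^2 .
\]
We assume that $f$ is Riemann integrable, that $\|b\|=1$, and that we know numbers $\kappa$ and $\Lambda,R\in[1,\kappa]$ with the following properties.
\begin{itemize}
\item[(H1)] $0\leq f\leq\kappa$ and $T\geq I$.
\item[(H2)] Every $\theta$ lies in a closed arc of length $2\pi/n$ on whose interior $1+f\geq f(\theta)/\Lambda$.
\item[(H3)] $\|T^{-1}b\|\geq1/R$.
\end{itemize}
Condition (H1) is a normalization, and it implies (H2) and (H3) with $\Lambda=R=\kappa$. We call $\Lambda$ the \emph{spike height}. The point $\theta$ may be an endpoint of the arc in (H2).

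For a target error $0<\epsilon<1/2$ put
\[
\ell=\lceil\log_2(n\kappa/\epsilon)\rceil+\ell_0 ,
\]
where $\ell_0$ is a large absolute constant. We often absorb constants into powers of $\ell$. For a power of two $M$, the \emph{grid} consists of the points $2\pi j/M$, and $f_M$ is the step function equal to $f(2\pi j/M)$ on $[2\pi j/M,2\pi(j+1)/M)$. We are given an $M$ such that
\begin{equation}\label{grid}
M\geq2^{c\ell},\qquad\int_0^{2\pi}|f-f_M|\,\ud\theta\leq2^{-c\ell},
\end{equation}
where $c$ is a large absolute constant. Every sufficiently large $M$ qualifies. If the total variation of $f$ is polynomial in $n\kappa$, one can take $\log M=O(\ell)$.

As in \cite{Wan}, one oracle returns the value of $f$ at a grid point, and another prepares $|b\rangle$. Controlled and inverse calls are allowed. We treat the values of $f$ as exact. Rounding them up to $O(\ell)$ bits perturbs $T$ negligibly and changes $\kappa,\Lambda,R$ by constant factors. We say that a circuit has \emph{cost} $\tO(t)$ if it uses $t\,\ell^{O(1)}$ queries and $t\,(\log M)^{O(1)}$ one- and two-qubit gates.

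Give the space $\mathbb C^M$ of grid functions the root-mean-square norm. Interpolation identifies it isometrically with the trigonometric polynomials having frequencies in $[-M/2,M/2)$. The map $F:x\mapsto p_x|_{\rm grid}$ is an isometry, implemented by zero padding and a quantum Fourier transform. Put
\[
S=\sqrt f\,F,\qquad\hat T=S^\dagger S .
\]
The entries of $\hat T$ and of $T_n(f_M)$ differ from those of $T$ by at most $2^{-c\ell}+2\pi n\kappa/M$. Hence
\begin{equation}\label{quad}
\|T_n(f_M)-T\|,\quad\|\hat T-T\|,\quad\|\hat T^{-1}-T^{-1}\|\ \leq\ 2^{-4\ell}.
\end{equation}

Let $P_{\geq k}$ and $P_{<k}$ be the projectors onto the indicated frequencies. Let $D=-i\,\ud/\ud\theta$, so that $|D|$ multiplies the $k$th Fourier coefficient by $|k|$. For real $g\in C^2$, the conjugate function $\tilde g$ is the real function of mean zero for which $g+i\tilde g$ has no negative frequencies. We use the classical formulas
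\begin{align}
\tilde g(\theta)&=\frac1{2\pi}\int_0^\pi\big[g(\theta-t)-g(\theta+t)\big]\cot(t/2)\,\ud t,\label{conj}\\
\tilde g'(\theta)=|D|g(\theta)&=\frac1\pi\int_0^\infty\frac{2g(\theta)-g(\theta+t)-g(\theta-t)}{t^2}\,\ud t.\label{half}
\end{align}
We also use Jackson's theorem \cite{Zygmund}: for $s=1,2$, a function $g\in C^s$ is uniformly within $Ck^{-s}\|g^{(s)}\|_\infty$ of a trigonometric polynomial of degree at most $k$.

A circuit \emph{encodes} a possibly rectangular matrix $A$ if $A$ is a designated block of its unitary. Adjoints, products and convex combinations of encoded matrices can be encoded with one call to each. We write $A^+$ for the Moore--Penrose inverse.

\begin{lemma}[\cite{GSLW}]\label{qsvt}
Given an encoding of $A$, the following can be done to error $\eta$.
\begin{itemize}
\item[(i)] If the nonzero singular values of $A$ are at least $\delta$, encode $\delta A^+/2$, or the projector onto $\ker A$, with $O(\delta^{-1}\log(1/\delta\eta))$ calls.
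\item[(ii)] If $A$ is Hermitian, encode $e^{itA}$ with $O(|t|+\log(1/\eta))$ calls.
\item[(iii)] If $\gamma\geq1$ and $\gamma\|A\|\leq3/4$, encode $\gamma A$ with $O(\gamma\log(\gamma/\eta))$ calls.
\item[(iv)] If $A$ is a column of norm at least $\delta$, prepare the state $A/\|A\|$ with $O(\delta^{-1}\log(1/\eta))$ calls.
\end{itemize}
The number of extra gates per call is linear in the number of qubits. If a construction makes $d$ calls and the encoded matrix is changed by $\eta'$ in norm, the result changes by $O(d\sqrt{\eta'})$.
\end{lemma}

\section{Quantum Algorithm}

Let $w\geq0$ be any function on the circle, and let $\hat P$ be the orthogonal projector onto the range of $e^wF$. Define
\begin{equation}\label{YZ}
Y=\sqrt f\,e^{-w}\hat P,\qquad Z=F^\dagger e^{-w}Y^+ .
\end{equation}
We shall see that $ZZ^\dagger=\hat T^{-1}$ exactly, whatever $w$ is. So the choice of $w$ affects only the cost. The matrix $Y$ should be well conditioned, and $\hat P$ should be cheap. We achieve the first by making $e^{2w}$ and $f$ define comparable norms on the polynomials $p_x$. We achieve the second by making the phase $n\theta+2\tilde w(\theta)$ strictly increasing.

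The weight depends on a random \emph{seed}, a list of $\ell^5$ independent integers that are uniform in a known range below $M$. We call a function \emph{local} if, given the seed and $\theta$, a classical circuit of cost $\tO(1)$ evaluates it to $O(\ell)$ bits. Multiplication by a local function bounded by $1$ can be encoded on the grid: compute the value, rotate an ancilla, and uncompute. In particular, $w$ is never tabulated.

\medskip\noindent\textbf{Algorithm:}
\begin{enumerate}
\item Draw the seed. It determines a local envelope $u$ of $\frac12\ln(1+f)$ (Lemma~\ref{env}), and from $u$ a local weight $w$ (Lemma~\ref{weight}).
\item Encode $e^{\pm i\tilde w}$ by means of (\ref{conj}). Alternate these phases with frequency cutoffs to encode $\hat P$ (Lemma~\ref{proj}).
\item Encode multiples of $Y$ and $Z$.
\item Put $r=\hat Pe^{-w}Fb$ and $B=[\,Y^\dagger,\ -\sqrt R\,r\,]$, acting on $\mathbb C^M\oplus\mathbb C$. Project the vector $(0,1)$ onto $\ker B$.
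\item Apply the encoding of $Z$ to the first component. Run amplitude amplification on steps 4 and 5 together.
\end{enumerate}

\section{Error Analysis and Runtime}

\begin{theorem}\label{main}
Assume (H1), (H2) and (\ref{grid}).
\begin{itemize}
\item[(a)] A circuit of cost $\tO(\sqrt\Lambda)$ encodes a matrix within $\epsilon$ of $T^{-1}/2$.
\item[(b)] If (H3) also holds, an algorithm of cost $\tO(R+\sqrt{\Lambda R})$ outputs a state within trace distance $\epsilon$ of $|x\rangle=T^{-1}b/\|T^{-1}b\|$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas, all under (H1), (H2) and (\ref{grid}). Let $I_1,\dots,I_n$ be the closed arcs that divide the circle into $n$ equal parts.

\begin{lemma}\label{env}
There is a local function $u$ which, for every seed, is $n\ell^4$-Lipschitz and satisfies $0\leq u\leq\ell$ and $f\leq\Lambda e^{2u}$. With probability at least $1-2^{-4\ell}$ the seed is \emph{good}, meaning that
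\begin{equation}\label{good}
\frac1n\sum_{i=1}^n\max_{I_i}\,e^{2u}|p_x|^2\leq\ell^6\,x^\dagger Tx\qquad\text{for all }x\in\mathbb C^n .
\end{equation}
\end{lemma}
The proof is in Appendix~A.

\begin{lemma}\label{weight}
There is a local function $w\in C^4$ which, for every seed, is $n\ell^4$-Lipschitz and satisfies $0\leq w\leq\ell$ and $w\geq u-6$. Its phase $\phi=n\theta+2\tilde w$ satisfies
\begin{equation}\label{phase}
\frac n{2\ell}\leq\phi'\leq n\ell^6,\qquad|\phi''|\leq n^2\ell^{12}.
\end{equation}
For a good seed, $\|e^wp_x\|^2\leq\ell^8x^\dagger Tx$ for all $x$.
\end{lemma}
The proof is in Appendix~B.

\begin{lemma}\label{proj}
Fix a constant $c_1\geq1$, and let $c$ and $\ell_0$ be large enough in terms of $c_1$. Then $\hat P$ can be encoded to error $2^{-c_1\ell}$ at cost $\tO(1)$. For a good seed,
\begin{equation}\label{equiv}
\|e^wFx\|\leq\ell^5\|Sx\|\qquad\text{for all }x .
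\end{equation}
\end{lemma}
The proof is in Appendix~C.

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a good seed. Below, the constructions of Lemma~\ref{qsvt} are nested to constant depth, and each makes $2^{O(\ell)}$ calls. By the last sentence of that lemma, we can choose all internal errors of the form $2^{-O(\ell)}$ so that the final error is at most $2^{-4\ell}$. This fixes $c_1$, and then $c$ and $\ell_0$. We therefore argue as if all encodings were exact.

From (\ref{YZ}) we have $Ye^wF=S$. By (\ref{equiv}), $\|Yv\|\geq\ell^{-5}\|v\|$ for $v\in\ran\hat P$. Hence $Y^+Y=\hat P$, $\ran Y=\ran S$, and the nonzero singular values of $Y$ are at least $\ell^{-5}$. It follows that
\[
ZS=F^\dagger e^{-w}Y^+Ye^wF=F^\dagger F=I,
\]
and that $Z$ vanishes on $(\ran S)^\perp$. Thus $Z=S^+$ and $ZZ^\dagger=\hat T^{-1}$.

Lemmas~\ref{env} and \ref{weight} give $\sqrt f\,e^{-w}\leq e^6\sqrt\Lambda$. So $Y/(e^6\sqrt\Lambda)$ is encoded at cost $\tO(1)$. By Lemma~\ref{qsvt}(i) and $e^{-w}\leq1$, the matrix $Z/(2\ell^5)$ is encoded at cost $\tO(\sqrt\Lambda)$.

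(a) Multiply this encoding by its adjoint and apply Lemma~\ref{qsvt}(iii) with $\gamma=2\ell^{10}$. The result encodes $\hat T^{-1}/2$. To remove the randomness, prepare the uniform superposition of seeds, run the circuit controlled on it, and undo the preparation. This encodes the average over all seeds. Bad seeds contribute an error of at most $2\cdot2^{-4\ell}$, and (\ref{quad}) finishes the proof of (a).

(b) Put $y=Z^\dagger b$ and $\hat x=Zy=\hat T^{-1}b$. Then $y\in\ran Y$, $Y^\dagger y=r$, and
\[
\|y\|^2=b^\dagger\hat x\leq\|\hat x\| .
\]
The column $r$ is encoded at cost $\tO(1)$, and hence so is $B/(e^6\sqrt\Lambda+\sqrt R)$. The matrix $BB^\dagger=Y^\dagger Y+Rrr^\dagger$ has range $\ran\hat P$ and is at least $\ell^{-10}\hat P$. So the projector onto $\ker B$ has cost $\tO(\sqrt\Lambda+\sqrt R)$.

This kernel is the orthogonal sum of $\ker Y^\dagger\oplus0$ and the line through $(\sqrt R\,y,1)$. The projection of $(0,1)$ is therefore $(\sqrt R\,y,1)/(1+R\|y\|^2)$. Applying $Z/(2\ell^5)$ to its first component encodes the column
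\[
\frac{\sqrt R\,\hat x}{2\ell^5(1+R\|y\|^2)} .
\]
By (H3) and (\ref{quad}), $R\|\hat x\|\geq1/2$. So the norm of this column is at least
\[
\frac1{2\ell^5\sqrt R}\cdot\frac{R\|\hat x\|}{1+R\|\hat x\|}\geq\frac1{6\ell^5\sqrt R}.
\]
Lemma~\ref{qsvt}(iv) now prepares $\hat x/\|\hat x\|$ at cost $\tO\big(\sqrt R(\sqrt\Lambda+\sqrt R)\big)$. By (\ref{quad}) this vector is within $2R\,2^{-4\ell}$ of $|x\rangle$. Bad seeds add at most $2^{-4\ell}$ to the trace distance.
\end{proof}

\section{Special cases}

For the continuous and strictly positive functions of \cite{Wan}, divide $f$ by its minimum. Then (H2) holds with $\Lambda=2$ as soon as $f$ varies by at most a factor of two on each arc of length $2\pi/n$. The cost is then $\tO(R)$, however large $f_{\max}/f_{\min}$ is.

Jumps are also harmless. If $f$ equals $\kappa$ on an arc of length at least $2\pi/n$ and equals $1$ elsewhere, then $T$ is a regularized prolate matrix and $\Lambda=1$. The next two corollaries deal with zeros. In them, implied constants may depend on the fixed functions.

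\begin{corollary}\label{zeros}
Fix $g(\theta)=g_0(\theta)\prod_{j=1}^k|e^{i\theta}-e^{i\theta_j}|^{\alpha_j}$, where the $\theta_j$ are distinct, $\alpha_j>0$, and $g_0$ has bounded variation and positive infimum. Let $\alpha=\max_j\alpha_j$. For a constant $C_g$, the matrix $T_n(g)^{-1}/(2C_gn^\alpha)$ can be encoded to error $\epsilon$ with $\polylog(n/\epsilon)$ queries and gates.
\end{corollary}
\begin{proof}
The points within $\pi/(2kn)$ of a zero form a set of length at most $\pi/n$. Since $|p_x|^2\leq n\|x\|^2$, this set carries at most half of $\|p_x\|^2$. Outside it $g=\Omega(n^{-\alpha})$. So $f=C_gn^\alpha g$ satisfies (H1) with $\kappa=O(n^\alpha)$, and we may take $\log M=O(\ell)$.

For large $n$, use in (H2) the arc that starts at $\theta$ and leads away from the nearest zero. Along it each factor of $g$ stays above a constant times its value at $\theta$, so $\Lambda=O(1)$. For bounded $n$ take $\Lambda=\kappa$. Now apply Theorem~\ref{main}(a).
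\end{proof}

For $g=|2\sin(\theta/2)|^\alpha$, the matrix $T_n(g)$ is the centered difference approximation of the fractional Laplacian with zero exterior condition. Its condition number is of order $n^\alpha$.

\begin{corollary}
Fix $\alpha>0$ and a continuous function $\beta\not\equiv0$ on $[0,1]$. Let $g=|2\sin(\theta/2)|^\alpha$, and let $b$ be the unit vector with $b_j\propto\beta(j/n)$. For all large $n$, the solution state of $T_n(g)x=b$ can be prepared to error $\epsilon$ with $\polylog(n/\epsilon)$ gates and preparations of $|b\rangle$.
\end{corollary}
\begin{proof}
Scale as in Corollary~\ref{zeros}. The function $g$ is efficiently computable, so it suffices to show that $R=O(1)$. Choose a smooth $\psi$ with compact support in $(0,1)$ and $\int\bar\psi\beta\neq0$. Put $v_j=\psi(j/n)/\sqrt n$, so that $|v^\dagger b|=\Omega(1)$. For an integer $s\geq\alpha/2$ we have $n^\alpha g\leq1+n^{2s}|1-e^{i\theta}|^{2s}$. The $s$th difference of $v$ has norm $O(n^{-s})$, so $v^\dagger Tv=O(1)$. By the Cauchy--Schwarz inequality,
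$\|T^{-1}b\|\geq b^\dagger T^{-1}b\geq|v^\dagger b|^2/v^\dagger Tv=\Omega(1)$.
\end{proof}

\section{Discussion}

Both terms in Theorem~\ref{main}(b) are necessary.

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $5\leq R\leq\kappa$, $1\leq\Lambda\leq\kappa$ and $n\geq CR^3$. Suppose that an algorithm prepares $|x\rangle$ within trace distance $1/20$ for $b=|\lfloor n/2\rfloor\rangle$ and all step functions $f$ satisfying (H1)--(H3). Then it makes $\Omega(R+\sqrt{\Lambda R})$ queries to $f$ in the worst case.
\end{theorem}
The proof is in Appendix~D. The case $R=5$ shows that the factor $\sqrt\Lambda$ in Theorem~\ref{main}(a) is also needed for large $n$ and small constant error, since $O(1)$ uses of that encoding would solve the system.

No solver that accesses $T$ only through a block-encoding of $T/\kappa$ can match Theorem~\ref{main}. To see this, scale $f_0\propto1-\cos\theta$ so that $T_n(f_0)$ has least eigenvalue $1$. Its next eigenvalue is $\nu=4\cos^2\frac\pi{2n+2}\in[3,4]$. Let $b$ be the equal superposition of the two corresponding eigenvectors. Put $f_1=f_0+1$ and $\kappa=2\max f_1=\Theta(n^2)$. Both systems have $R=3$ and $\Lambda=O(1)$. Their solutions have amplitude ratios $1/\nu\leq1/3$ and $2/(\nu+1)\geq2/5$, so they are a constant distance apart. However, the two unitaries
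\[
\begin{pmatrix}A&\sqrt{I-A^2}\\ \sqrt{I-A^2}&-A\end{pmatrix},\qquad A=T_n(f_j)/\kappa,\quad j=0,1,
\]
differ by $O(1/\kappa)$. Replacing one by the other a call at a time shows that $\Omega(\kappa)$ calls are needed at small constant error.

The circulant replacement cannot give Theorem~\ref{main} either. Take $f=|1-e^{i\theta}/2|^{-2}$ and $b=|0\rangle$. The function $f\cdot(1-e^{i\theta}/2)=(1-e^{-i\theta}/2)^{-1}$ has mean $1$ and no positive frequencies, so $T_n(f)^{-1}b=|0\rangle-\frac12|1\rangle$. The circulant with eigenvalues $f(2\pi j/n)$ gives instead $\frac54|0\rangle-\frac12|1\rangle-\frac12|n-1\rangle$. For every $n\geq3$ the output of \cite{Wan} thus has probability $4/33$ on a coordinate where the solution vanishes. The Frobenius-norm comparison used there does not control the solution for every $b$.

Our result has limitations. The powers of $\ell$ are large, and we have not tried to reduce them. When $R$ is of order $\kappa$ there is no gain over a general solver, and Theorem~\ref{lower} shows that linear cost is then unavoidable for large $n$. Finally, the algorithm needs the values of $f$, and it does not apply directly when only the entries of $T$ are available.

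\section{Conclusion}

Given an oracle for a nonnegative generating function, a Toeplitz system can be solved with $\tO(R+\sqrt{\Lambda R})$ queries. This is optimal up to logarithmic factors in the range of Theorem~\ref{lower}. When the spike height is bounded, a Toeplitz matrix is therefore as easy to invert as a circulant one, up to polylogarithmic factors. It remains open whether similar bounds hold for indefinite, matrix-valued or multivariate generating functions.

\appendix

\section{Proof of Lemma~\ref{env}}

\emph{Construction.} Let $N_0$ be the power of two in $[n\ell^3,2n\ell^3)$, which divides $M$. Put $h_0=2\pi/N_0$, $k=\lfloor N_0/n\rfloor-3$, and $J_j=[jh_0,(j+k)h_0)$ for $0\leq j<N_0$. Let $J_j^+$ be the closed $6h_0$-neighborhood of $J_j$. Its length is at most $7/n$.

The seed specifies $\ell^5$ independent uniform grid points $\tau_s\in J_0$. Define
\[
g_j=1+\min_sf(jh_0+\tau_s),\qquad
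u(ih_0)=\tfrac12\ln\max\{g_j:\operatorname{dist}(ih_0,J_j)\leq5h_0\},
\]
and interpolate $u$ linearly between the points $ih_0$. One value of $u$ needs $O(\ell^8)$ queries, so $u$ is local. Clearly $0\leq u\leq\ell$, and the slope of $u$ is at most $\ell/h_0\leq n\ell^4$.

Given $\theta$, take the arc supplied by (H2), and let $jh_0$ be the first multiple of $h_0$ in its interior. Then $J_j$ lies in the interior, and $\theta$ is within $4h_0$ of $J_j$. So $g_j\geq f(\theta)/\Lambda$, and both interpolation nodes next to $\theta$ are within $5h_0$ of $J_j$. This gives $f(\theta)\leq\Lambda e^{2u(\theta)}$. In the other direction, the definition shows that
\begin{equation}\label{cover}
\text{for every $\theta$ there is a $j$ with $\theta\in J_j^+$ and $e^{2u(\theta)}\leq g_j$.}
\end{equation}

\emph{The random event.} Fix $j$ and order the $m$ grid points of $J_j$ by the value of $f$. The samples miss the lowest $\lceil m\ell^{-3}\rceil$ points with probability at most $e^{-\ell^2}$. If they do not, then $1+f_M<g_j$ on at most a fraction $\ell^{-3}$ of $J_j$. Also $J_j^+\setminus J_j$ is a fraction $O(\ell^{-3})$ of $J_j^+$. Hence, except with probability $N_0e^{-\ell^2}\leq2^{-4\ell}$, all the sets
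\[
X_j=\{\theta\in J_j^+:1+f_M(\theta)<g_j\}
\]
satisfy $|X_j|\leq|J_j^+|/(2\ell^2)$. We show that this event implies (\ref{good}).

\emph{Local polynomial approximation.} Write $p=p_x$. Let $q_j$ be the Taylor polynomial of $p$ in $\theta$, of degree $\ell-1$, at $jh_0$. Put $e_j=\max_{J_j^+}|p-q_j|$. Since $N_0\geq n$, the discrete Parseval identity gives $N_0^{-1}\sum_j|p^{(s)}(jh_0)|^2\leq n^{2s}\|x\|^2$ for every $s$. By Minkowski's inequality,
\begin{equation}\label{taylor}
\Big(\frac1{N_0}\sum_je_j^2\Big)^{1/2}\leq\sum_{s\geq\ell}\frac{7^s}{s!}\,\|x\|\leq2^{-\ell}\|x\| .
\end{equation}
Expanding $q_j$ in Legendre polynomials and using $\sum_{s<\ell}(2s+1)=\ell^2$ gives $\max_{J_j^+}|q_j|^2\leq\ell^2\avg_{J_j^+}|q_j|^2$. The contribution of $X_j$ to the right side is at most half of the left side. Therefore
\[
\max_{J_j^+}|q_j|^2\leq\frac{2\ell^2}{|J_j^+|}\int_{J_j^+\setminus X_j}|q_j|^2\,\ud\theta .
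\]
We have $g_j\leq1+f_M$ on $J_j^+\setminus X_j$, and $g_j\leq2^\ell$. So
\[
g_j\max_{J_j^+}|p|^2\leq C\ell^2\Big(\avg_{J_j^+}\big[(1+f_M)|p|^2\big]+2^\ell e_j^2\Big).
\]
The arcs $J_j^+$ cover almost every point equally often. Averaging over $j$, and using (\ref{taylor}), (\ref{quad}) and $T\geq I$, we get
\[
\frac1{N_0}\sum_jg_j\max_{J_j^+}|p|^2\leq C\ell^2\,x^\dagger Tx .
\]
Each $J_j^+$ meets at most three of the arcs $I_i$. By (\ref{cover}), the left side of (\ref{good}) is at most $(3N_0/n)\,C\ell^2x^\dagger Tx\leq\ell^6x^\dagger Tx$. \qed

\section{Proof of Lemma~\ref{weight}}

We first construct an approximate solution $w_0$ of the obstacle problem $\min(w_0-u,\ |D|w_0+n/2)=0$.

\emph{A discrete obstacle problem.} Put $h=2\pi/(n\ell^{20})$ and
\[
Lg(\theta)=\frac1{\pi h}\sum_{s=1}^{\ell^{24}}\frac{2g(\theta)-g(\theta+sh)-g(\theta-sh)}{s^2}.
\]
Then $L=\omega(I-A)$, where $A$ is a convex combination of shifts and $\omega=\Theta(n\ell^{20})$. Put $\gamma=n/(2\omega)$ and $\delta=\gamma\ell^{-4}=\Theta(\ell^{-24})$. On periodic functions on the lattice $h\mathbb Z$, consider the map
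\[
\Phi(v)=\max\big(u,\ (1-\delta)Av-\gamma\big).
\]
It contracts the supremum norm by the factor $1-\delta$. It preserves the bounds $u\leq v\leq\ell$ and the Lipschitz constant $n\ell^4$.

Let $v$ be the result of $\lceil\ell/\delta\rceil$ iterations starting from $u$. One value of $v$ depends on the values of $u$ at $\ell^{O(1)}$ consecutive lattice points, and it is computed from them in $\ell^{O(1)}$ arithmetic steps. Rounding errors are not amplified by $\Phi$. So $v$ is local.

We have $\|\Phi(v)-v\|_\infty\leq\ell e^{-\ell}\leq\delta\ell$ and $\|\delta Av\|_\infty\leq\delta\ell$. Hence
\[
|\min(v-u,\ v-Av+\gamma)|\leq2\delta\ell=2\gamma\ell^{-3}.
\]
Since $\omega\gamma=n/2$, it follows that on the lattice
\begin{equation}\label{disc}
Lv\geq-\frac n2-\frac n{\ell^3}\ \text{ everywhere},\qquad
Lv\leq-\frac n2+\frac n{\ell^3}\ \text{ where }v>u+1 .
\end{equation}

\emph{Smoothing.} Put $a=1/(n\ell^4)$. Interpolate $v$ linearly, and convolve with the probability density proportional to $(1-t^2/a^2)_+^5$. Call the result $w_0$. It is local, being an explicit combination of $\ell^{O(1)}$ values of $v$. It is $C^4$ and $n\ell^4$-Lipschitz, with $0\leq w_0\leq\ell$ and $\|w_0^{(s)}\|_\infty\leq C\ell a^{-s}$ for $s\leq4$.

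The number $Lw_0(\theta)$ is a convex combination of the values $Lv(\theta')$ at lattice points $\theta'$ within $2a$ of $\theta$. At each such point the Lipschitz bounds give
\[
|(w_0-u)(\theta)-(v-u)(\theta')|\leq5 .
\]
In particular $w_0\geq u-5$.

Next, $Lw_0$ is a Riemann sum for (\ref{half}) over $0\leq t\leq\ell^{24}h$. The integrand equals $-\int_{-1}^1(1-|y|)\,w_0''(\theta+yt)\,\ud y$, so its derivative in $t$ is bounded by $\|w_0'''\|_\infty$. Adding the tail of the integral, we find
\[
\big\||D|w_0-Lw_0\big\|_\infty\leq C\Big(\ell^{24}h^2\cdot\ell a^{-3}+\frac\ell{\ell^{24}h}\Big)\leq\frac{Cn}{\ell^3}.
\]
Together with (\ref{disc}) this gives
\begin{equation}\label{obst}
|D|w_0\geq-\frac n2-\frac n{\ell^2}\ \text{ everywhere},\qquad
|D|w_0\leq-\frac n2+\frac n{\ell^2}\ \text{ where }w_0>u+6 .
\end{equation}

\emph{The phase.} Define $w=(1-1/\ell)w_0$ and $w_1=(1+1/\ell)w_0$. Both are within $1$ of $w_0$, so $w\geq u-6$. By (\ref{obst}),
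\[
\phi'=n+2|D|w\geq\frac n\ell-\frac{2n}{\ell^2}\geq\frac n{2\ell}.
\]
Splitting (\ref{half}) at $t=a$ gives $\||D|g\|_\infty\leq C(a\|g''\|_\infty+\|g\|_\infty/a)$. With $g=w$ and $g=w'$ this yields $\phi'\leq Cn\ell^5$ and $|\phi''|\leq Cn^2\ell^9$. This proves (\ref{phase}).

\emph{The weighted norm.} Let the seed be good and write $p=p_x$. By continuity we may assume that $p$ has no zeros on the circle. For $|\zeta|<1$, the Fourier series of the logarithm gives
\begin{equation}\label{log}
|D|\ln|1-\zeta e^{i\theta}|=-\operatorname{Re}\frac{\zeta e^{i\theta}}{1-\zeta e^{i\theta}}\in\Big[-\frac{|\zeta|}{1-|\zeta|},\ \frac12\Big].
\end{equation}
Up to a constant, $\ln|p|$ is a sum of fewer than $n$ such logarithms. Hence $|D|\ln|p|\leq n/2$.

Choose $\rho\in(0,1)$ with $\rho/(1-\rho)=n/(4\ell)$, and put $\chi(t)=(1-\rho)^2/|1-\rho e^{it}|^2$. Fix $\theta_0$, and let $\theta_*$ maximize
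\[
\Psi(\theta)=\ln|p(\theta)|+w_1(\theta)+\tfrac12\ln\chi(\theta-\theta_0).
\]
By (\ref{half}), $|D|\Psi(\theta_*)\geq0$. So (\ref{log}) gives $|D|w_1(\theta_*)\geq-n/2-n/(4\ell)$. On the other hand, wherever $w_0>u+6$, (\ref{obst}) gives
\[
|D|w_1\leq\Big(1+\frac1\ell\Big)\Big(-\frac n2+\frac n{\ell^2}\Big)<-\frac n2-\frac n{4\ell}.
\]
Therefore $w_0(\theta_*)\leq u(\theta_*)+6$ and $w_1(\theta_*)\leq u(\theta_*)+7$. Since $w\leq w_1$ and $\chi(0)=1$, the inequality $\Psi(\theta_0)\leq\Psi(\theta_*)$ implies
\[
e^{2w(\theta_0)}|p(\theta_0)|^2\leq e^{14}\sum_{i=1}^n\Big(\max_{I_i}e^{2u}|p|^2\Big)\max_{\theta\in I_i}\chi(\theta-\theta_0).
\]
The function $\chi$ is even, decreases on $[0,\pi]$, and has mean $(1-\rho)/(1+\rho)\leq4\ell/n$. So the last factor has mean at most $(1+4\ell)/n$ as a function of $\theta_0$. Averaging over $\theta_0$ and using (\ref{good}) gives
\[
\|e^wp\|^2\leq e^{14}(1+4\ell)\ell^6x^\dagger Tx\leq\ell^8x^\dagger Tx .
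\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{proj}}

We first work in $L^2$ of the circle. Let $P$ be the projector onto $V=\{e^wp_x:x\in\mathbb C^n\}$, and put $\eta=2^{-(c_1+1)\ell}$.

\emph{An intersection of two subspaces.} The bounded functions $e^{\pm(w+i\tilde w)}$ have no negative frequencies, and their conjugates have no positive ones. Hence
\[
e^w\ran P_{\geq0}=e^{-i\tilde w}\ran P_{\geq0},\qquad e^w\ran P_{<n}=e^{i\tilde w}\ran P_{<n}.
\]
The space $V$ is the intersection of these two. Thus $V=\ker(Q_1+Q_2)$ for the orthogonal projectors
\[
Q_1=e^{-i\tilde w}P_{<0}\,e^{i\tilde w},\qquad Q_2=e^{i\tilde w}P_{\geq n}\,e^{-i\tilde w}.
\]
Let $\sigma=\|Q_1Q_2\|$. Then $\sigma=\|\Gamma\|$ for the Hankel operator $\Gamma=P_{<0}\,e^{i\phi}P_{\geq0}$.

\emph{The angle.} We claim that $1-\sigma\geq\ell^{-15}$. We may assume $\sigma\geq1/2$. The operator $\Gamma$ is compact because $e^{i\phi}$ is continuous. So there are unit vectors $\xi\in\ran P_{\geq0}$ and $\zeta\in\ran P_{<0}$ with $\Gamma\xi=\sigma\zeta$ and $\Gamma^\dagger\zeta=\sigma\xi$.

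Put $H=n\ell^6$. By (\ref{phase}), $\|(e^{-i\phi})''\|_\infty\leq2H^2$. If $g$ is a trigonometric polynomial of degree at most $k$, then $P_{\geq k}\,g\zeta=0$. So Jackson's theorem gives, for $k\geq1$,
\[
\|P_{\geq k}\xi\|=\sigma^{-1}\|P_{\geq k}e^{-i\phi}\zeta\|\leq\min(1,CH^2/k^2).
\]
Since $D\xi=\sum_{k\geq1}P_{\geq k}\xi$, we obtain $\|D\xi\|\leq CH$.

Now let $\psi=e^{i\phi}\xi$. Then $D\psi=e^{i\phi}(\phi'\xi+D\xi)$, so $\|D\psi\|\leq CH$. Also $\|P_{\geq0}\psi\|^2=1-\sigma^2$. We bound the mean frequency of $\psi$ from both sides:
\[
\frac n{2\ell}\leq\langle\xi,\phi'\xi\rangle+\langle\xi,D\xi\rangle=\langle\psi,D\psi\rangle\leq\langle P_{\geq0}\psi,D\psi\rangle\leq CH\sqrt{1-\sigma^2}.
\]
Thus $1-\sigma^2\geq1/(C\ell^{14})$, and the claim follows.

Let $J:\ran Q_1\oplus\ran Q_2\to L^2$ be the addition map. Then $JJ^\dagger=Q_1+Q_2$ and $J^\dagger J\geq(1-\sigma)I$. So the nonzero spectrum of $Q_1+Q_2$ lies in $[\ell^{-15},2]$. With $K=I-(Q_1+Q_2)/2$ and $d=\ell^{17}$, we conclude that
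\begin{equation}\label{power}
\|K^d-P\|\leq e^{-\ell^2/2}\leq\eta .
\end{equation}

\emph{Passing to the grid.} Define $\hat K$ on $\mathbb C^M$ by the same formulas as $K$, with pointwise multiplication on the grid and frequencies in $[-M/2,M/2)$. The functions $e^{\pm i\tilde w}$ and $e^w$ have derivatives bounded by $2^{O(\ell)}$. By Jackson's theorem they are uniformly within $\eta$ of trigonometric polynomials of degree at most $W$, where $n\leq W=2^{O(c_1\ell)}$. Take $c$ so large that $M>4(d+1)W$. Let $\Pi$ be the projector onto the frequencies $|k|\leq2W$, and regard $\mathbb C^M$ as a subspace of $L^2$ by interpolation.

Replace $e^{\pm i\tilde w}$ by their polynomial approximations in $\Pi K^d\Pi$ and in $\Pi\hat K^d\Pi$. Each operator changes by $O(d\eta)$. After the replacement the two are equal, because no frequency above $2(d+1)W<M/2$ in absolute value ever occurs. By (\ref{power}),
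\[
\|\Pi\hat K^d\Pi-\Pi P\Pi\|=O(d\eta).
\]

Let $g$ be the polynomial approximation of $e^w$. The maps $x\mapsto e^wp_x$ and $x\mapsto e^wFx$ are both within $\eta$ of $x\mapsto gp_x$. All their singular values are at least $1$, because $w\geq0$. So $P$ and $\hat P$ are both within $O(\eta)$ of the projector $P'$ onto $\{gp_x:x\in\mathbb C^n\}$. Since $\Pi P'\Pi=P'$, we get
\begin{equation}\label{gridP}
\|\Pi\hat K^d\Pi-\hat P\|=O(d\eta).
\end{equation}
The same comparison gives $\|e^wFx\|\leq\|e^wp_x\|+2\eta\|x\|$. With Lemma~\ref{weight} and (\ref{quad}), this proves (\ref{equiv}).

\emph{The circuit.} The frequency projectors need only quantum Fourier transforms and comparisons. It remains to encode $e^{\pm i\tilde w}$. The value $\tilde w(\theta)$ depends on $w$ on the whole circle, so we obtain it as an amplitude and convert the amplitude into a phase, in the manner of \cite{GAW}.

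Substituting $t=\pi e^{-s}$ in (\ref{conj}) gives $\tilde w(\theta)=\int_0^\infty G(\theta,s)\,\ud s$, where
\[
G(\theta,s)=\frac1{2\pi}\big[w(\theta-t)-w(\theta+t)\big]\,t\cot(t/2).
\]
By Lemma~\ref{weight}, $|G|\leq\min(\ell,Cn\ell^4e^{-s})$ and $|\partial_sG|\leq Cn\ell^4$. Truncate the integral at $s_0=O(\ell)$ and use a Riemann sum whose number of nodes is a power of two of size $2^{O(\ell)}$. This writes $\tilde w(\theta)/(\ell s_0)$, uniformly in $\theta$ and to error $\eta^3$, as the average over the nodes of the locally computable numbers $G(\theta,s)/\ell\in[-1,1]$.

Prepare the uniform superposition of the nodes, encode multiplication by $G/\ell$, and undo the preparation. This encodes multiplication by $\tilde w/(\ell s_0)$ to error $O(\eta^3)$. Lemma~\ref{qsvt}(ii) with $t=\pm\ell s_0$ then encodes $e^{\pm i\tilde w}$ to error $O(\eta)$ at cost $\tO(1)$.

The operator $\hat K$ is the average of $e^{-i\tilde w}P_{\geq0}e^{i\tilde w}$ and $e^{i\tilde w}P_{<n}e^{-i\tilde w}$. Hence $\Pi\hat K^d\Pi$ is encoded at cost $\tO(1)$. By (\ref{gridP}), the total error is $O(d\eta)\leq2^{-c_1\ell}$. \qed

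\section{Proof of Theorem~\ref{lower}}

Rounding down, we may take $R$ to be an integer. Put $m=R^2$ and $q=\max(1,\lfloor\Lambda/R\rfloor)$. Call $z\in\{0,1\}^{m\times q}$ \emph{full} if each row contains exactly one $1$. Call it \emph{deficient} if one row is zero and each other row contains exactly one $1$.

Ambainis's adversary theorem \cite{Ambainis} has the following special case. Suppose that each input of one class differs in a single bit from at least $m$ inputs of a second class, and each input of the second class differs in a single bit from at least $q$ inputs of the first. Then distinguishing the classes with bounded error takes $\Omega(\sqrt{mq})$ quantum queries. This applies to full and deficient matrices, and $\sqrt{mq}=\Omega(R+\sqrt{\Lambda R})$.

\emph{The instances.} Divide the circle into $m$ equal half-open arcs. Divide each arc into $qN$ equal half-open intervals, colored cyclically by $1,\dots,q$, where $N$ is large. On the intervals of color $j$ in arc $i$, put
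\[
f_z=1+q(R-1)z_{ij}.
\]
A query to $f_z$ takes $O(1)$ queries to $z$. We have $1\leq f_z\leq qR\leq\kappa$, which gives (H1). If $q\geq2$, then $f_z\leq\Lambda$. If $q=1$, then $f_z$ is constant on arcs of length $2\pi/m\geq2\pi/n$. In both cases (H2) holds. Finally, $b$ is a basis vector and $t_0\leq R$, so
\[
\|T^{-1}b\|\geq b^\dagger T^{-1}b\geq1/(b^\dagger Tb)\geq1/R .
\]

\emph{The solutions.} As $N\to\infty$ with $n$ fixed, $T_n(f_z)\to T_n(\bar f_z)$. Here $\bar f_z$ equals $1$ on the arc of a zero row and $R$ elsewhere. For full $z$ the limiting solution is $b/R$.

For deficient $z$, shift the frequencies so that $b$ corresponds to the constant function $1$, and put $\xi=1/\bar f_z$. The equations $T_n(\bar f_z)\bar x=b$ say that $\bar x$ is the orthogonal projection of $\xi$ onto the span of the $n$ shifted frequencies, in the inner product with weight $\bar f_z$. We have $1\leq\bar f_z\leq R$, and the $k$th Fourier coefficient of $\xi$ is $O(1/|k|)$. Therefore $\|\bar x-\xi\|\leq C\sqrt{R/n}$. Moreover
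\[
\|\xi\|^2=\frac{2-R^{-2}}{R^2},\qquad0\leq\langle1,\xi\rangle\leq\frac{1+R^{-1}}R .
\]
For $R\geq5$ this gives $\langle1,\xi\rangle^2/\|\xi\|^2\leq36/49<0.74$.

Take the constant in $n\geq CR^3$ large, and then take $N$ large. The quantity $|\langle b|x\rangle|^2$ is then at most $0.75$ for deficient $z$ and at least $0.95$ for full $z$. Measuring the output of the algorithm gives $b$ with probability at most $0.8$ in the first case and at least $0.9$ in the second. A constant number of runs distinguishes the two classes, which proves the theorem. \qed

\end{document}
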